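# Equivalence of Graphical Lasso and Thresholding Along the Regularization Path

Claude

*Autonomous unpublished manuscript*

## Abstract

This paper compares the graph found by graphical lasso with the graph of the same size found by thresholding the correlation matrix. Existing equivalence conditions either require the solution of graphical lasso, or identify its graph with the set of all correlations above the regularization parameter $\lambda$. We derive two conditions that do neither. The first applies to stationary signals on a cycle. It guarantees that the two graphs are identical, in every dimension and with no gap between correlations. The second applies to rough or smooth fields observed at irregular locations. It gives the exact limit of the fraction of common edges, together with a necessary and sufficient condition for this fraction to tend to one uniformly along the regularization path. Both conditions cover regimes in which graphical lasso discards almost every correlation above $\lambda$. For uniform ring circuits, the two methods are proved to coincide for every $\lambda$.

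**Keywords:** Graphical Lasso, Thresholding, Sparse Graphs, M-matrices, Electrical Circuits

## 1. Introduction

Let $\Sigma$ be an $n\times n$ correlation matrix, possibly singular. Two methods are commonly used to extract a sparse graph from it.

- *Graphical Lasso* (Yuan and Lin, 2007; Banerjee et al., 2008; Friedman et al., 2008) returns the support graph of the solution $S^{\rm opt}$ of
$$\underset{S\succ0}{\text{minimize}}\quad-\log\det S+\operatorname{trace}(\Sigma S)+\lambda\sum_{i,j}|S_{ij}|.\tag{1}$$
- *Thresholding* returns the $k$ pairs with the largest values of $|\Sigma_{ij}|$.

Witten et al. (2011) and Mazumder and Hastie (2012) proved that the graph of $S^{\rm opt}$ has the same connected components as the graph $\{|\Sigma_{ij}|>\lambda\}$. Sojoudi (2016) compared the edges themselves, for equal $k$. Her Theorems 6 and 9 certify equality and overlap through a test on $S^{\rm opt}$. Her Theorem 11 shows that the test succeeds when $(S^{\rm opt})^{-1}$ is close to its first-order Taylor approximation. Fattahi and Sojoudi (2019) obtained conditions on $\Sigma$ itself, with related extensions in Fattahi et al. (2017) and Zhang et al. (2018). These require a sign property of a matrix completion and a sufficient gap below $\lambda$, and they conclude that the graph of $S^{\rm opt}$ equals $\{|\Sigma_{ij}|>\lambda\}$.

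These explanations fail for strongly correlated data, such as finely sampled signals and images. As shown below, the first-order approximation is then inaccurate, and graphical lasso keeps a vanishing fraction of the correlations above $\lambda$. We prove that equivalence can nevertheless persist, at a threshold different from $\lambda$.

- *Exact equivalence.* For circulant $\Sigma$, a monotonicity condition on second differences makes the two graphs identical (Theorem 5). For uniform ring circuits they are identical for every $n$ and $\lambda$ (Theorem 12).
- *Exact degree of similarity.* Suppose that a $d$-dimensional field is sampled with density $\rho$, and that its correlation at short range is one minus the distance to the power $\alpha\in(1,2]$. For each fixed $\lambda$ above an explicit constant, the fraction of common edges converges to
$$\int\min\left\{\frac{\rho^2}{\int\rho^2},\ \frac{\rho^{(d+2\alpha)/(d+\alpha)}}{\int\rho^{(d+2\alpha)/(d+\alpha)}}\right\}.\tag{2}$$
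Theorem 9 also treats $\lambda\to1$, where rougher fields are allowed.
- *The whole path.* For random locations, the similarity tends to one whenever $k=o(n^{1+\alpha/(d+\alpha)})$. It tends to one uniformly in $\lambda$ if and only if $\rho$ is constant (Theorem 10).

These results assume structure on $\Sigma$, so they do not replace the earlier tests for unstructured matrices. Except for ring circuits, we also need $\lambda\ge(1-\min_{i,j}\Sigma_{ij})/2$.

Several tools come from earlier work. The sign-constrained version of (1) was studied by Slawski and Hein (2015); see also Lauritzen et al. (2019). Lemma 7 uses a block version of the path product inequality (Johnson and Smith, 1999) and exponential weights in the manner of Agmon (1982). The convolution property of symmetric unimodal functions is classical (Anderson, 1955). The equation $h=p+p*h$ in Lemma 8 is the Ornstein–Zernike equation, with a closure resembling that of Lebowitz and Percus (1966). The length exponent $1/(d+2)$, which appears here for $\alpha=2$, is known in quadratically regularized optimal transport (Zhang et al., 2023; González-Sanz and Nutz, 2026).

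Section 2 contains the main results. Section 3 gives examples, Section 4 treats electrical circuits, and Section 5 concludes.

### 1.1 Notations and Definitions

**Notations:** The all-ones vector and matrix are $\mathbf 1$ and $J$, and $\mathbf 1_B$ is the indicator vector of a set $B$. We write $\langle A,B\rangle=\sum A_{ij}B_{ij}$, $\|A\|_F^2=\langle A,A\rangle$ and $x_+=\max(x,0)$. The order $\ge$ is entrywise, while $\succeq$ is the semidefinite order. The letter $C$ denotes a positive constant that may change from line to line. Throughout, $0<\lambda<1$ and
$$a=1-\lambda,\qquad w=2\lambda,\qquad c=J-\Sigma,\qquad\lambda_0=\tfrac12\max_{i,j}c_{ij}.$$

**Definition 1** *The graph $\mathcal G(S)$ consists of the pairs $i\ne j$ with $S_{ij}\ne0$. The graph $\mathcal G(\Sigma_k)$ consists of the $k$ pairs with the largest $|\Sigma_{ij}|$, with ties broken arbitrarily.*

**Definition 2** *Let $k$ be the number of edges of $\mathcal G(S^{\rm opt})$. The similarity $\operatorname{sim}(\lambda)$ is the fraction of these edges that belong to $\mathcal G(\Sigma_k)$. It is 1 if $k=0$.*

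## 2. Main Results

### 2.1 Optimality Conditions

For a symmetric matrix $Q\prec I$ with nonnegative off-diagonal entries, put
$$W=w(I-Q)^{-1},\qquad H=W-wI,\qquad U=H-aJ+c.$$
We call $Q$ a *positive solution* if, for all $i$ and $j$,
$$U_{ij}\ge0,\qquad U_{ii}=0,\qquad Q_{ij}U_{ij}=0.\tag{3}$$

**Lemma 3** *A positive solution exists. If it satisfies $H_{ij}\le\Sigma_{ij}+\lambda$ for all $i\ne j$, then $S^{\rm opt}=(I-Q)/w$. This holds in particular if no entry of $H$ exceeds $a+2(\lambda-\lambda_0)$.*

**Proof** Restrict (1) to matrices with nonpositive off-diagonal entries. The objective has compact sublevel sets, so a minimizer $S$ exists. Its inverse satisfies $W_{ii}=1+\lambda$ and $W_{ij}\ge\Sigma_{ij}-\lambda$, with equality when $S_{ij}<0$. This is (3) for $Q=I-wS$. The only further optimality condition for (1) is $W_{ij}\le\Sigma_{ij}+\lambda$ (Sojoudi, 2016, Lemma 3). Finally, $\Sigma_{ij}+\lambda\ge a+2(\lambda-\lambda_0)$. ■

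A positive definite matrix with nonpositive off-diagonal entries has a nonnegative inverse. Hence $W\ge0$, and every edge of $\mathcal G(Q)$ has $c_{ij}\le a$. Define $L=QH=QWQ\succeq0$. Then
$$H=wQ+L,\qquad L_{ii}=a-wQ_{ii}=\sum_jQ_{ij}(a-c_{ij}),\qquad H_{ij}\le\max\{a,L_{ii},L_{jj}\}.\tag{4}$$
For the last inequality, note that $H_{ij}=a-c_{ij}$ if $Q_{ij}\neq0$, and $H_{ij}=L_{ij}$ otherwise. Since $Q\prec I$, every vector $\psi$ also satisfies
$$\sum_i\big(1-(Q\mathbf 1)_i\big)\psi_i^2+\frac12\sum_{i,j}Q_{ij}(\psi_i-\psi_j)^2=\psi^T(I-Q)\psi\ge0.\tag{5}$$

### 2.2 First Condition for Equivalence

In this part, $\Sigma_{ij}=\sigma(i-j)$ for an even function $\sigma$ on the cycle $\mathbb Z_n$, with $n\ge3$. The lag $|t|\le n/2$ is the distance from $t$ to 0, and $\Delta f(t)=f(t+1)-2f(t)+f(t-1)$.

Let $\mathcal K$ be the cone of even functions that are nonincreasing in the lag. Each such function is a constant plus a nonnegative combination of indicators of centered arcs. The overlap of two arcs does not grow as their centers move apart, so $\mathcal K$ is closed under convolution. We construct the solution of (1) inside this cone.

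**Lemma 4** *Let $f\in\mathcal K$ be strictly decreasing in the lag, with $f_+=(\sigma-\lambda)_+$. Let $\omega\ge1$ be a function on $\mathbb Z_n$, and set*
$$m_0=1-\frac{\lambda w}{n+w},\qquad\mathcal P=\Big\{q\in\mathcal K:\ q\ge0,\ \sum\omega q\le m_0\Big\}.$$
*Assume that $f-q*f\in\mathcal K$ for every $q\in\mathcal P$. Then there are $q\in\mathcal P$, $h$ and $\theta\in(0,1]$ such that*
$$h=\max(f,q*h),\qquad 0\le h\le a,\qquad wq=\theta\,(f-q*h)_+,\qquad1-\sum q\ge\frac w{n+w},\tag{6}$$
*and $\theta=1$ unless $\sum\omega q=m_0$. If $\theta=1$ and $h\le\sigma+\lambda$, then $\mathcal G(S^{\rm opt})=\mathcal G(\Sigma_k)$.*

**Proof** For $q\in\mathcal P$, the map $h\mapsto\max(f,q*h)$ is a contraction in the maximum norm. Its fixed point $h$ depends continuously on $q$. It is the limit of the iterates $h_l$ started at $h_0=0$, which all lie in $[0,a]$. We have
$$f-q*h_l=(f-q*f)+q*(f-h_l),\qquad f-h_{l+1}=\min(0,\,f-q*h_l).\tag{7}$$
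By induction, both functions belong to $\mathcal K$. Hence $g=(f-q*h)_+$ belongs to $\mathcal K$, and $g(0)\ge a(1-m_0)>0$.

With $\theta=\min\{1,wm_0/\sum\omega g\}$, the map $q\mapsto\theta g/w$ is continuous from the compact convex set $\mathcal P$ to itself. Brouwer's theorem gives a fixed point. Summing $h-q*h=g\ge wq$ gives $n(1-\sum q)\ge w\sum q$, which completes (6).

Suppose that $\theta=1$. The circulant matrices generated by $q$ and $h$ then satisfy $(I-Q)(H+wI)=wI$. Moreover $h(0)=a$ and $h\ge f_+\ge\sigma-\lambda$. Where $q>0$, we have $h=f>0$ and thus $h=\sigma-\lambda$. So $Q$ is a positive solution, and Lemma 3 applies if $h\le\sigma+\lambda$.

Since $q\in\mathcal K$, the edges are the pairs with lags $1,\dots,b$ for some $b\ge0$. The function $\sigma=f+\lambda$ is decreasing on these lags. For $|t|>b$, we have $-\lambda\le\sigma(t)\le\lambda+f_+(t)<\sigma(b)$. Thus the edges are exactly the pairs with the largest absolute correlations. ■

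**Theorem 5** *Let $\sigma(1)<1$ and $\lambda\ge\lambda_0$. Suppose that*
$$\Delta\sigma(0)\le\Delta\sigma(1)\le\dots\le\Delta\sigma(T),\tag{8}$$
*where either (i) $T=\lfloor n/2\rfloor$, or (ii) $T<\lfloor n/2\rfloor$, $\Delta\sigma(T)\le0$, and $\sigma\le\lambda$ at all lags beyond $T$. Then $\mathcal G(S^{\rm opt})=\mathcal G(\Sigma_k)$.*

**Proof** In case (i), let $f=\sigma-\lambda$. In case (ii), $\sigma$ is strictly decreasing up to lag $T+1$. Let $f=\sigma-\lambda$ up to that lag, and continue it affinely to lag $\lfloor n/2\rfloor$. Beyond $T$, the function $\Delta f$ then vanishes, except for a positive value at the last lag.

In both cases $f_+=(\sigma-\lambda)_+$ and $-\Delta f\in\mathcal K$. Since $\sum\Delta f=0$ and $\Delta f(0)<0$, we get
$$f(t+1)-f(t)=\tfrac12\sum_{|y|\le t}\Delta f(y)<0\qquad\text{for }0\le t<\lfloor n/2\rfloor.$$
Let $\Lambda_y(t)=(|y|-|t|)_+$, which belongs to $\mathcal K$. Then $f(\cdot+y)-2f+f(\cdot-y)=\Lambda_y*\Delta f$. Take $\omega=1$. For every $q\in\mathcal P$,
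$$f-q*f=\Big(1-\sum q\Big)f+\frac12\sum_yq(y)\,\Lambda_y*(-\Delta f)\in\mathcal K.$$
Lemma 4 applies. The last inequality in (6) gives $\sum q<m_0$, so $\theta=1$. Finally, $h\le a\le\sigma+\lambda$ because $\lambda\ge\lambda_0$. ■

Condition (8) can be checked in $O(n)$ operations. It involves neither a gap between correlations nor a bound on the degrees.

**Corollary 6** *Let $K$ be a $2\pi$-periodic correlation function of class $C^4$, with $|K(x)|<1$ for $0<x<2\pi$. There is $\lambda_*<1$ such that, for $\sigma(t)=K(2\pi t/n)$, the two methods give the same graph for all $n\ge3$ and all $\lambda\in[\lambda_*,1)$.*

**Proof** The Fourier coefficients of $K$ are nonnegative, so $K''(0)<0<K''''(0)$. Thus $K''$ is negative and increasing on some interval $[0,x_0]$ with $x_0<\pi$. Choose $\lambda_*\in[(1-\min K)/2,1)$ with $K\le\lambda_*$ on $[x_0/2,\pi]$.

Let $T$ be the largest lag with $\sigma>\lambda$. If $T=0$, case (ii) of Theorem 5 is immediate. Otherwise $2\pi(T+1)/n\le x_0$. The sequence $\Delta\sigma$ samples the convolution of $K''$ with a tent of half-width $2\pi/n$. It is therefore negative and nondecreasing up to lag $T$, and case (ii) applies again. ■

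### 2.3 Second Condition for Equivalence

We now remove stationarity and regular sampling. Let $\Sigma_{ij}=K(x_i,x_j)$ and $n\to\infty$, under the following conditions.

- *Condition 1:* $\mathcal M$ is a compact connected Riemannian manifold of dimension $d$, possibly with boundary and corners, with distance $|x-y|$. The kernel $K$ is continuous and positive semidefinite, with $K(x,x)=1$ and $|K(x,y)|<1$ for $x\ne y$. Uniformly as $|x-y|\to0$,
$$1-K(x,y)=(1+o(1))\,|x-y|^\alpha,\qquad\text{where }0<\alpha\le2\text{ and }\alpha+d>2.$$
- *Condition 2:* There is a continuous positive probability density $\rho$ such that $\mathcal M$ can be partitioned into sets $A$ of diameter $o(n^{-1/(d+\alpha)})$, each containing $(1+o(1))\,n\int_A\rho$ of the points, uniformly in $A$.

Independent points with density $\rho$ satisfy Condition 2 almost surely. To see this, apply Chernoff's bound and the Borel–Cantelli lemma to the Voronoi regions of a maximal $n^{-1/(d+\alpha/2)}$-separated set.

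Fix $\lambda_1\in((1-\min K)/2,1)$, and let $\lambda\in[\lambda_1,1)$ depend on $n$. Define
$$r=(w/n)^{1/(d+\alpha)},\qquad\varepsilon=r^\alpha,\qquad\tau=\lim a/\varepsilon\in[0,\infty].$$
We assume that the limit exists, as it does along subsequences. A fixed $\lambda$ corresponds to $\tau=\infty$.

Note that $nr^d=w/\varepsilon$ and $c_{ij}\asymp|x_i-x_j|^\alpha$. A ball of radius $s\in[r/C,C]$ contains $\asymp ns^d$ points. By *$s$-cells* we mean the Voronoi regions of a maximal $s$-separated set. For $s\asymp r$, there are $\asymp n\varepsilon$ such cells, each with $\asymp1/\varepsilon$ points.

The first step is to exclude all long edges, however small their weights.

**Lemma 7** *Assume that $\tau<\infty$ or $\alpha>1$, and let $Q$ be a positive solution. For large $n$, we have $S^{\rm opt}=(I-Q)/w$ and $Q\succeq-2I$, and every edge has length $O(r)$. If $a\le\varepsilon$, then also $L_{ii}\le Ca^2/\varepsilon$ for all $i$.*

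**Proof** Let $\eta=\max_i(L_{ii}-a)_+$, and let $c^*\le a$ be the largest $c_{ij}$ on an edge. By (4), $Q+(\eta/w)I$ is entrywise nonnegative. The Perron–Frobenius theorem gives $Q\succeq-(1+2\eta/w)I$. In view of (4) and Lemma 3, the first three claims follow once $\eta$ and $c^*$ are shown to be $O(\varepsilon)$.

Suppose that $a=O(\varepsilon)$. We have $wQ^2=L(I-Q)\preceq2(1+\eta/w)L$, since these matrices commute. By (4) and the Cauchy–Schwarz inequality,
$$L_{ii}^2\le(Q^2)_{ii}\sum_j(a-c_{ij})_+^2\le C(1+\eta)L_{ii}\,a^2/\varepsilon.$$
As $\eta\le\max_iL_{ii}$ and $a^2/\varepsilon\to0$, this yields $L_{ii}\le Ca^2/\varepsilon$. It remains to treat $\tau=\infty$ and $\alpha>1$.

*Step 1: a chain inequality.* Let $r\le s\le1$ and $\zeta\ge0$. Suppose that in every ball of radius $s$, at least half of the points have $L_{ll}\le a+\zeta$. We claim that, for all $i,j$,
$$a-W_{ij}\le C\big(1+|x_i-x_j|/s\big)(s^\alpha+\zeta).\tag{9}$$

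Place balls of radius $s$ along a shortest path from $x_j$ to $x_i$, with consecutive centers at most $s$ apart. Let $B_0,\dots,B_N$ be the sets of their points that satisfy the above bound, and let $B_{N+1}=\{i\}$. Let $v\ge0$ be column $j$ of $W$, and put $\nu_l=\min(a,\min_{B_l}v)$. By (3), $\nu_0\ge a-Cs^\alpha$.

For $B=B_l$ with $l\le N$, let $\phi=W\mathbf 1_B/|B|$. By (4), $\phi\le A:=a+\zeta+w/|B|$ on $B$, where $w/|B|\le Cs^\alpha$. By (3), $\phi\ge a-Cs^\alpha$ on $B_{l+1}$.

The vector $v-(\nu_l/A)\phi$ is nonnegative on $B$, and its image under $I-Q$ is nonnegative outside $B$. The principal submatrix of $I-Q$ outside $B$ has a nonnegative inverse, so this vector is nonnegative everywhere. Since $\nu_l\le A$, we get $\nu_{l+1}\ge\nu_l-C(s^\alpha+\zeta)$. Summing over $l$ proves (9).

*Step 2: a local average of $L_{ii}$.* For a nonempty set $B$ of points in one $r$-cell, the relations $L\succeq0$, $L=H-wQ$ and $Q\prec I$ give
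$$\frac1{|B|}\sum_{i\in B}L_{ii}\ge\frac{\mathbf 1_B^TL\mathbf 1_B}{|B|^2}\ge a-C\varepsilon-\frac w{|B|}.$$
Choosing the points with $L_{ii}<a$ shows that the sum of $(a-L_{ii})_+$ over each cell is at most $C$.

Fix $y\in\mathcal M$ and put $\psi_i=\exp\big(-\sqrt{2(1-K(x_i,y))/a}\big)$. Since $\sqrt{1-K}$ is a metric,
$$(\psi_i-\psi_j)^2\le\tfrac12(\log\psi_i-\log\psi_j)^2(\psi_i^2+\psi_j^2)\le c_{ij}(\psi_i^2+\psi_j^2)/a.$$
Together with (4) and (5), this gives $\sum_i(a-L_{ii})\psi_i^2\ge0$. The weight $\psi$ varies by a bounded factor on each $r$-cell. Hence
$$\sum_i(L_{ii}-a)_+\psi_i^2\le\sum_i(a-L_{ii})_+\psi_i^2\le C\varepsilon\sum_i\psi_i^2\le C\varepsilon na^{d/\alpha}.$$
For fixed $\theta\in(0,1)$, Markov's inequality now permits $s=\theta a^{1/\alpha}$ and $\zeta=C\varepsilon\theta^{-d}$ in Step 1. On an edge, $a-W_{ij}=c_{ij}\le a$. Thus (9) gives $c^*\le C\theta^{\alpha-1}a+C\varepsilon\theta^{-d-1}$. Since $\theta$ is arbitrary, $c^*=o(a)$.

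*Step 3: a pointwise bound.* Suppose that $Q_{ii}<0$. Put $\beta_i=0$ and $\beta_j=Q_{ij}/(1-Q_{ii})$ for $j\ne i$, and let $m=\sum\beta_j$ and $e=\sum\beta_jc_{ij}$. The Schur complement formula and (3) give
$$y:=\beta^TW\beta=\sum_j\beta_jW_{ij}=am-e,\qquad y=a-\frac{wQ_{ii}}{1-Q_{ii}}>a.$$
Since $\Sigma\succeq0$, we have $\sum_{j,l}\beta_j\beta_l(c_{ij}+c_{il}-c_{jl})\ge0$. With (3), this yields $y\ge am^2-2me$.

For large $n$, $e\le mc^*\le am/4$. So $am\ge y\ge am^2/2$, and $m\le2$. Substituting $am=y+e$ also gives $ay\ge y^2-e^2$. Hence $y-a\le4(c^*)^2/a=o(c^*)$, and therefore $\eta=o(c^*)$.

Finally, apply (9) with $\zeta=\eta$ and $s=\max\{r,\theta(c^*)^{1/\alpha}\}$. The result is $c^*\le C\theta^{-1}(\varepsilon+\theta^\alpha c^*+o(c^*))$. A small fixed $\theta$ gives $c^*=O(\varepsilon)$. ■

At the scale $r$, graphical lasso will be compared with a problem on $\mathbb R^d$. What matters for thresholding is that the solution of this problem is positive exactly on a ball, with strict slack outside it. This follows from the mechanism of Lemma 4.

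Write $c(z)=|z|^\alpha$ and $\hat p(\xi)=\int\cos(\xi\cdot z)p(z)\,dz$. All integrals in $\xi$ include the factor $(2\pi)^{-d}$. For even $p\ge0$ of mass at most 1, let
$$E(p)=\int\Phi(\hat p)\,d\xi+\int cp\,dz,\qquad\Phi(q)=-\log(1-q)-q.$$

**Lemma 8** *For $m\in(0,1]$, the functional $E$ has a unique minimizer $p$ of mass $m$. Put $\mu=\hat p^2/(1-\hat p)$ and $\Gamma(z)=\int(1-\cos\xi\cdot z)\,\mu\,d\xi$.*

1. *There are numbers $b$ and $R>0$ such that $p$ and $u:=p+c-\Gamma-b$ are radial and nonnegative, with $p>0$ exactly for $|z|<R$ and $u>0$ exactly for $|z|>R$.*
2. *The numbers $b,R$ are continuous in $m$, and $p,u$ are jointly continuous in $(m,z)$.*
3. *There is a continuous function $\mathsf m:(0,\infty)\to(0,1]$ such that, for $m=\mathsf m(t)$, we have $b+\int\mu\le t$, with equality if $m<1$.*

**Proof** *Existence and continuity.* The functional $E$ is finite on bounded, compactly supported functions. Since $\Phi''\ge1/4$ on $[-1,1)$, the functional $E(p)-\|p\|_2^2/8$ is convex and has nonnegative integrands. A sequence with bounded $E$ is tight and bounded in $L^2$. Along a weakly convergent subsequence, the masses and Fourier transforms converge. Fatou's lemma thus gives a minimizer. It is unique by strict convexity, and hence radial.

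The minimum $e(m)$ is finite and strictly convex on $[0,1]$, and lower semicontinuous by the same argument. It is therefore continuous. Applying lower semicontinuity separately to $\|p\|_2^2/8$ and to the rest of $E$ shows that $p$ is continuous in $m$ in $L^2$. By tightness, it is also continuous in $L^1$.

Uniformly in $m$,
$$1-\hat p(\xi)\ge\min(1,|\xi|^2)/C.\tag{10}$$
This is clear for $m\le1/2$. Otherwise a fixed ball carries mass at least $1/4$. The part of this ball where $1-\cos\xi\cdot z\le\delta\min(1,|\xi|^2)$ has volume $O(\sqrt\delta)$. By the $L^2$ bound, that part has mass at most $1/8$ for small $\delta$, which proves (10).

It follows from (10) that $\Gamma$ is jointly continuous in $(m,z)$. It also follows that $\Gamma(z)\le C(1+|z|^\gamma)$ for any fixed $\gamma$ with $(2-d)_+<\gamma<\alpha$.

*Optimality.* We have $\Phi'(\hat p)=\hat p+\mu$. Differentiating $E$ toward a bounded, compactly supported, even $q\ge0$ of mass $m$ gives $\int(p+c-\Gamma)(q-p)\ge0$. Here the difference quotients converge monotonically, by convexity. Hence, for some $b$,
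$$p=(b+\Gamma-c)_+,\qquad u=(c-\Gamma-b)_+.$$
The equation $\int p=m$ determines $b$ continuously. So $p$ and $u$ are jointly continuous, $p$ has compact support, and $u\to\infty$ at infinity.

*Monotonicity.* Call a function decreasing if it is radial and nonincreasing. Convolution with a nonnegative, compactly supported decreasing function preserves this property, as one sees by decomposing into indicators of balls.

The function $\Delta c=\alpha(\alpha+d-2)|z|^{\alpha-2}$ is locally integrable and decreasing. The mean of $c$ over a sphere centered at $z$, minus $c(z)$, is the convolution of $\Delta c$ with the Green function of the corresponding ball, which is also decreasing. Thus $q*c-c$ is decreasing for every compactly supported radial $q\ge0$ of mass at most 1.

Let $m<1$ and $f=1-c$. Let $\mathcal P\subset L^1$ be the closed convex set of nonnegative decreasing functions of mass $m$ supported in the unit ball. For $q\in\mathcal P$, let $h\in[0,1]$ be the bounded solution of $h=\max(f,q*h)$. It depends continuously on $q$ in the uniform norm. The induction (7) shows that $f-h$ and $g=(f-q*h)_+$ are decreasing.

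All iterates inherit the modulus of continuity of $f_+$. Hence the functions $g$ are equicontinuous, with $g\le f_+$ and $g(0)\ge1-m$. By Schauder's theorem, $q\mapsto mg/\int g$ has a fixed point. At this point, $h-q*h=g=s^{d+\alpha}q$ for some $s>0$.

The rescaled functions $p_0(z)=s^dq(sz)$ and $h_0(z)=s^{-\alpha}h(sz)$ satisfy $h_0=p_0+p_0*h_0$, so $\hat h_0=\Phi'(\hat p_0)$. Also $h_0+c\ge s^{-\alpha}$, with equality where $p_0>0$. By convexity,
$$E(p)-E(p_0)\ge\int(h_0+c)(p-p_0)\ge0,$$
so $p=p_0$. Since $u$ differs from $h_0+c$ by a constant, $p$ and $-u$ are decreasing. By continuity, this also holds for $m=1$.

*Strict slack.* Let $R$ and $R'\ge R$ be the radii of $\{p>0\}$ and $\{u=0\}$. The function $p*\Gamma-\Gamma-p*p$ is constant, which gives
$$p*u=\text{const}+(p*c-c)-p+u.$$
If $R<R'$, then $p*u$ is nonincreasing for $R<|z|<R'$. On the other hand,
$$(p*u)(z)=\iint\operatorname{vol}\big(B(z,s)\setminus B(0,t)\big)\,(-dp(s))\,du(t).$$
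The integrand is nondecreasing in $|z|$, and strictly increasing for $|s-t|<|z|<s+t$. The supports of $dp$ and $du$ contain $R$ and $R'$, respectively. So $p*u$ is strictly increasing just below $R'$, a contradiction. This proves part 1, and the continuity of $R$ follows from that of $p$ and $u$.

*The mass.* Let $\mathsf m(t)$ minimize $e(m)-tm$ on $[0,1]$. It is unique and continuous in $t$. Test functions concentrated near 0 give $e(m)=o(m)$, so $\mathsf m(t)>0$.

Differentiating $E(sp)-tsm$ at $s=1$ from the left gives $\int\mu+\int cp\le tm$, with equality if $m<1$. In particular $\int\mu<\infty$. The identity $\int pu=0$ reads $\int cp=bm-(1-m)\int\mu$. Substitution proves part 3. ■

Set $\mathsf m(\infty)=1$. For $\tau>0$ and $x\in\mathcal M$, define
$$\ell(x)=\rho(x)^{-1/(d+\alpha)},\qquad\tau_x=\tau\,\ell(x)^{-\alpha},\qquad m_x=\mathsf m(\tau_x),\qquad V(x)=(\ell(x)R_x)^d.$$
A subscript $x$ refers to the objects of Lemma 8 with mass $m_x$, and a subscript $i$ stands for $x_i$.

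**Theorem 9** *Assume Conditions 1 and 2. Let $0<\tau<\infty$, or let $\tau=\infty$ and $\alpha>1$. Then $\mathcal G(S^{\rm opt})$ differs in $o(k)$ edges from the graph*
$$\{\,i<j:\ |x_i-x_j|<r\,\ell(x_i)R_i\,\}.\tag{11}$$
*With $\omega_d$ denoting the volume of the unit ball,*
$$k\sim\frac{\omega_d}2n^2r^d\int\rho^2V,\qquad\operatorname{sim}(\lambda)\to\int\min\left\{\frac{\rho^2}{\int\rho^2},\ \frac{\rho^2V}{\int\rho^2V}\right\}.\tag{12}$$
*For $\tau=\infty$, the limit equals (2).*

**Proof** Put $\varepsilon_i=\varepsilon\ell(x_i)^\alpha$ and $z_{ij}=|x_i-x_j|/(r\ell(x_i))$. Then $n\rho(x_i)(r\ell(x_i))^d=w/\varepsilon_i$. We use three terms.

- An ordered pair $(i,j)$, possibly with $i=j$, is *near* if $|x_i-x_j|\le C_1r$. The constant $C_1$ is large enough to cover (11), the support of $Q$ (Lemma 7), and the support of the matrix $\tilde Q$ below. There are $O(n/\varepsilon)$ near pairs.
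- An index is *deep* if its point is at distance at least $2\sqrt r$ from the boundary. All but $o(n)$ indices are deep.
- A matrix is *negligible* if the sum of its squared entries over near pairs is $o(n\varepsilon)$.

*Step 1: a comparison matrix.* If $x_i$ and $x_j$ are both at distance at least $\sqrt r$ from the boundary, let
$$P_{ij}=\frac{\varepsilon_ip_i(z_{ij})+\varepsilon_jp_j(z_{ji})}{2w}.$$
Otherwise let $P_{ij}=0$. By Condition 2, the row sums are Riemann sums. They are at most $m_{x_i}+o(1)$, with equality for deep $i$. Multiply $P$ by a factor $1-o(1)$ so that every row sum is at most 1.

If $\tau<\infty$, set $\tilde Q=P$. If $\tau=\infty$, we complete the row sums to 1 as follows. For each $r$-cell, let $v$ be the restriction of $\mathbf 1-P\mathbf 1$ to the cell, and add $vv^T/\mathbf 1^Tv$ to $P$ when $v\ne0$. This block has Frobenius norm at most $\max_iv_i\le1$, which is $o(1)$ in all but $o(n\varepsilon)$ cells. In both cases,
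$$\tilde Q\ge0,\qquad\tilde Q\mathbf 1\le\mathbf 1,\qquad\|\tilde Q-P\|_F^2=o(n\varepsilon).$$

Let $\varphi(q)=q^2\chi(q)$, with $\chi$ continuous on $[-1,1]$. The rows of $P$ have squared norm $O(\varepsilon)$, so $|\varphi(P)_{ij}|\le C\|\chi\|_\infty\varepsilon$. Uniformly over near pairs with $i$ deep,
$$w\,\varphi(P)_{ij}=\varepsilon_i\int\cos(\xi_1z_{ij})\,\varphi(\hat p_i)\,d\xi+o(\varepsilon).\tag{13}$$
For monomials, this is the convergence of Riemann sums to convolution powers of $p_i$, in normal coordinates at $x_i$. The general case follows by uniform polynomial approximation of $\chi$.

Let $A,B$ be symmetric matrices with eigenvalues $a_l,b_j$, and let $\pi_{lj}$ be the squared inner products of their eigenvectors. The matrix $\pi$ is doubly stochastic, and for any functions $\varphi,\chi$,
$$\langle\varphi(A)-\varphi(B),\chi(A)-\chi(B)\rangle=\sum_{l,j}\pi_{lj}\,(\varphi(a_l)-\varphi(b_j))(\chi(a_l)-\chi(b_j)).\tag{14}$$
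In particular, Lipschitz functions are Lipschitz for the Frobenius norm.

*Step 2: truncation.* The eigenvalues of $Q$ may approach 1, so we truncate the inverse. Fix $M\ge10$. Let $g(q)=1/(1-q)$ for $q\le1-1/M$, and continue $g$ by its tangent line. On $[-2,1)$, we have $1/9\le g'\le M^2$ and $0<g(q)\le1/(1-q)$. Hence
$$T:=W-wg(Q)\succeq0.$$
Below, $o(\cdot)$ refers to $n\to\infty$ with $M$ fixed, and $C$ is independent of $M$. We write $\delta_M$ for any quantity that is independent of $n$ and tends to 0 as $M\to\infty$.

The function $\gamma_M(q)=g(q)-1-q\ge0$ increases to $q^2/(1-q)$ as $M\to\infty$. Define
$$b_x^M=b_x+\int\gamma_M(\hat p_x)\,d\xi,\qquad u_x^M(z)=u_x(z)+\int(1-\cos\xi\cdot z)\big(\mu_x-\gamma_M(\hat p_x)\big)d\xi.$$
Lemma 8 and Dini's theorem give, uniformly in $x$ and bounded $z$,
$$0\le u_x^M-u_x\le\delta_M,\qquad\text{and}\qquad(\tau_x-b_x^M)(1-m_x)\le\delta_M\ \text{ if }\tau<\infty.\tag{15}$$

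Put $\kappa_i=(a-\varepsilon_ib_i^M)_+$. This equals $a-\varepsilon_ib_i^M+o(\varepsilon)$: when $\tau<\infty$ we have $b_x^M\le\tau_x$, and otherwise $a/\varepsilon\to\infty$. On near pairs, $\kappa_i-\kappa_j=o(\varepsilon)$ and $c_{ij}=\varepsilon_iz_{ij}^\alpha+o(\varepsilon)$.

Let $Y=wg(\tilde Q)-wI-aJ+c$. Using (13) with $\varphi=\gamma_M$, and (14) to pass from $P$ to $\tilde Q$, we obtain
$$U=T+w\big(g(Q)-g(\tilde Q)\big)+Y,\qquad Y_{ij}=\varepsilon_iu_i^M(z_{ij})-\kappa_i+\text{negligible}.\tag{16}$$

*Step 3: comparison.* By (3), $\langle Q-\tilde Q,U\rangle\le0$. Put $\mathcal D=\langle Q-\tilde Q,g(Q)-g(\tilde Q)\rangle$, which is at least $\|Q-\tilde Q\|_F^2/9$ by (14). Then
$$\langle I-\tilde Q,T\rangle+w\mathcal D\le\langle I-Q,T\rangle-\langle Q-\tilde Q,Y\rangle.\tag{17}$$

The term $\langle I-Q,T\rangle$ is at most $w$ times the number of eigenvalues of $Q$ above $1-1/M$. If $q>1-1/M$ and $q'\le1-4/M$, then $(q-q')(g(q)-g(q'))\ge2$. By (14), that number is thus at most $\mathcal D/2$ plus the number of eigenvalues of $\tilde Q$ above $1-4/M$.

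To bound the latter, take a Lipschitz $\varphi$ with values in $[0,1]$ that vanishes below $1-5/M$ and equals 1 above $1-4/M$. By (10), (13) and (14), $\|\varphi(\tilde Q)\|_F^2\le(CM^{-d/2}+o(1))n\varepsilon$. Therefore
$$\langle I-Q,T\rangle\le w\mathcal D/2+(\delta_M+o(1))n\varepsilon.$$

Next consider the three parts of $Y$ in (16). We have $u_i^M\ge0$, $u_i^M(0)=0$ and $p_iu_i=0$, while $\tilde Q_{ij}-\varepsilon_ip_i(z_{ij})/w$ is negligible. So (15) gives
$$\sum_{i,j}(Q-\tilde Q)_{ij}\,\varepsilon_iu_i^M(z_{ij})\ge-(\delta_M+o(1))n\varepsilon.$$

The part $-\kappa_i$ contributes
$$\sum_i\kappa_i\big(1-(Q\mathbf 1)_i\big)-\sum_i\kappa_i\big(1-(\tilde Q\mathbf 1)_i\big).$$
By (5) with $\psi_i=\sqrt{\kappa_i}$, the first sum is at least $-\frac12\sum_{i\ne j}Q_{ij}|\kappa_i-\kappa_j|$. This is $-o(n\varepsilon)$, because $\sum_{i\ne j}Q_{ij}=\mathbf 1^TQ\mathbf 1-\operatorname{trace}Q\le3n$. The second sum vanishes if $\tau=\infty$. Otherwise it is at most $(\delta_M+o(1))n\varepsilon$, by (15).

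The negligible part contributes at most $o(\sqrt{n\varepsilon})\|Q-\tilde Q\|_F\le w\mathcal D/4+o(n\varepsilon)$ in absolute value.

Both terms on the left of (17) are nonnegative, and $Q-\tilde Q$ does not depend on $M$. We conclude that
$$\|Q-\tilde Q\|_F^2=o(n\varepsilon),\qquad\langle I-\tilde Q,T\rangle\le(\delta_M+o(1))n\varepsilon.\tag{18}$$

*Step 4: few edges of (11) are missing.* Fix $\zeta\in(0,1)$. If $i$ is deep and $z_{ij}\le(1-\zeta)R_i$, then $P_{ij}/\varepsilon$ is bounded below by a positive constant. By (18), only $o(n/\varepsilon)$ such pairs have $Q_{ij}=0$.

*Step 5: there are few other edges.* The Frobenius bound does not exclude many edges of tiny weight. We show instead that $U_{ij}>0$ for almost all remaining near pairs.

Let $D_{ij}=T_{ii}+T_{jj}-2T_{ij}$. Since $T\succeq0$, the numbers $\sqrt{D_{ij}}$ satisfy the triangle inequality, and
$$\langle I-\tilde Q,T\rangle\ge\tfrac12\sum_{i,j}P_{ij}D_{ij}.$$
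Use $(r/C_0)$-cells, with $C_0$ a large constant. For points in the same cell or in touching cells, we then have $z_{ij}<R_i$. We also have $P_{ij}\ge\varepsilon/C$ if both are at distance at least $\sqrt r$ from the boundary.

The cells of a near pair with $i$ deep are joined by a chain of boundedly many touching cells, all that far from the boundary. Apply the triangle inequality along this chain, and average over the intermediate points. The cells have comparable sizes, and each is used by boundedly many chains. Hence (18) gives
$$\sum_{(i,j)\text{ near},\ i\text{ deep}}D_{ij}\le(\delta_M+o(1))\,n.$$

Put $t_i=T_{ii}-\kappa_i$. By (14), (16) and (18),
$$U_{ij}=\varepsilon_iu_i^M(z_{ij})+\tfrac12(t_i+t_j)+X_{ij},\qquad X=-D/2+\text{negligible}.\tag{19}$$
Fix $\theta>0$. Call a near pair *bad* if $i$ is not deep or $|X_{ij}|>\theta\varepsilon$. There are at most $\beta n/\varepsilon$ bad pairs, where $\beta=\delta_M/\theta+o(1)$.

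Call $i$ *low* if $t_i<-2\theta\varepsilon$. For large $M$, two low indices in one cell form a bad pair, since otherwise (15) and (19) would give $U_{ij}<0$. There are $O(n\varepsilon)$ cells. By the Cauchy–Schwarz inequality, at most $C\sqrt\beta\,n$ indices are therefore low.

Consider a near pair with $z_{ij}\ge(1+\zeta)R_i$ that is not bad and has no low endpoint. By (19), $U_{ij}\ge\varepsilon_iu_i(z_{ij})-3\theta\varepsilon$. By Lemma 8, this is positive if $\theta$ is small in terms of $\zeta$, and then $Q_{ij}=0$. So at most $C(\beta+\sqrt\beta)n/\varepsilon$ edges have $z_{ij}\ge(1+\zeta)R_i$. As $M$ is arbitrary, their number is $o(n/\varepsilon)$.

*Step 6: counting.* At most $(C\zeta+o(1))n/\varepsilon$ pairs have $|z_{ij}/R_i-1|<\zeta$. Letting $\zeta\to0$ shows that $\mathcal G(S^{\rm opt})$ and (11) differ in $o(n/\varepsilon)$ edges. Counting the pairs in (11) gives the formula for $k$, and in particular $k\asymp n/\varepsilon$.

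By Condition 1, $\mathcal G(\Sigma_k)$ agrees up to $o(k)$ edges with $\{|x_i-x_j|<r\bar V^{1/d}\}$, where $\bar V=\int\rho^2V/\int\rho^2$. The similarity thus tends to $\int\rho^2\min(V,\bar V)/\int\rho^2V$, which is (12). If $\tau=\infty$, then $R_x$ is constant and $V$ is proportional to $\rho^{-d/(d+\alpha)}$. This gives (2). ■

In practice, $\lambda$ is tuned on the data to reach a desired number of edges. The next theorem is uniform in $\lambda$, so it covers every such choice.

**Theorem 10** *Assume Condition 1 with $\alpha>1$, and let the points be independent with a continuous positive density $\rho$. Let $\lambda$ range over $[\lambda_1,1)$, and put $k_*=n^{1+\alpha/(d+\alpha)}$.*

1. *Almost surely, $\sup_\lambda k=O(k_*)$.*
2. *If $k_n=o(k_*)$, then the infimum of $\operatorname{sim}(\lambda)$ over all $\lambda$ with $k\le k_n$ tends to 1 in probability.*
3. *The infimum of $\operatorname{sim}(\lambda)$ over all $\lambda$ tends to 1 in probability if and only if $\rho$ is constant.*

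**Proof** Work on the event that Condition 2 holds. Every sequence of values of $\lambda$ has a subsequence along which $\tau$ exists, so Lemma 7 gives part 1. In the same way, Theorem 9 has two consequences for each fixed $\delta>0$, uniformly over $a\ge\delta\varepsilon$. First, $k/k_*$ is bounded away from 0. Second, the similarity tends to 1 if $\rho$ is constant.

If $\rho$ is not constant, the two probability densities in (2) differ. Any fixed $\lambda$ then gives a limit below 1.

It remains to show that, for small $\delta$ and with probability tending to 1, the similarity is at least $1-C\delta$ for all $a\le\delta\varepsilon$. In this range, edges have $c_{ij}\le a$. By Lemma 7, non-edges have $a-c_{ij}\le H_{ij}=L_{ij}\le C\delta a$. If $N(t)$ counts the pairs with $c_{ij}\le t$, then, whenever $k>0$,
$$\operatorname{sim}(\lambda)\ge N\big((1-2C\delta)a\big)/N(a).$$

As $t\to0$, the mean of $N(t)$ is asymptotic to a constant times $n^2t^{d/\alpha}$. Its variance is $O(n^2t^{d/\alpha}+n^3t^{2d/\alpha})$. Define $t_n$ by $n^2t_n^{d/\alpha}=n^{1/4}$. Apply Chebyshev's inequality at the $O(\log n)$ relevant points of a geometric grid of ratio $1+\delta$, starting at $t_n/2$. Since $N$ is monotone, this proves the bound for all $a\in[t_n,\delta\varepsilon]$.

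Finally, the graph $\{c_{ij}\le t_n\}$ has two adjacent edges with probability $O(n^3t_n^{2d/\alpha})=O(n^{-1/2})$. Otherwise $\{|\Sigma_{ij}|>\lambda\}$ is a matching for every $a<t_n$. It has the same components as $\mathcal G(S^{\rm opt})$ (Mazumder and Hastie, 2012), so the two graphs are equal. ■

Thus the order $k_*$ in part 2 is sharp for every nonconstant density. For fixed $\lambda$, the disagreement can be removed by a local scaling, similar to that of Zelnik-Manor and Perona (2004). The rule needs only $\Sigma$ and $k$.

**Corollary 11** *In Theorem 9, let $\tau=\infty$. Define $s_i$ by $\sum_j(s_i-c_{ij})_+=1$. The $k$ pairs with the smallest values of $c_{ij}/(s_i+s_j)$ differ from $\mathcal G(S^{\rm opt})$ in $o(k)$ edges.*

**Proof** Counting points in balls gives $s_i\asymp\varepsilon$ for all $i$. For deep $i$, a Riemann sum gives $s_i\sim C_{d,\alpha}(n\rho(x_i))^{-\alpha/(d+\alpha)}$, which is proportional to $\varepsilon_i$. The rule therefore ranks pairs at distance $O(r)$ by $(1+o(1))z_{ij}^\alpha$, apart from $o(k)$ pairs near the boundary. Since $R_i$ is constant, it selects (11) up to $o(k)$ pairs. ■

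All results remain valid when the diagonal of $S$ is not penalized in (1). In that case one sets $w=\lambda$.

## 3. Examples

**Example 1:** Let $\sigma(t)=0.9+0.1\cos(2\pi t/n)$. Theorem 5 gives exact equivalence for every $n\ge3$ and every $\lambda\in[0.1,1)$. For fixed $\lambda$, Theorem 9 gives $k\asymp n^{5/3}$. In contrast, $\{|\Sigma_{ij}|>\lambda\}$ is the complete graph when $\lambda<0.8$.

More generally, fix $\lambda$ in Theorem 9. The graph $\{|\Sigma_{ij}|>\lambda\}$ has $\asymp n^2$ edges, while $k=o(n^2)$. So the conditions of Fattahi and Sojoudi (2019) and Zhang et al. (2018) fail for large $n$.

Theorem 11 of Sojoudi (2016) certifies no edge in this regime. It requires an off-diagonal entry of the first-order approximation of $W$ to exceed twice the largest off-diagonal error. By the Neumann series, these entries lie in $[0,a]$ on edges, and they vanish elsewhere. But (9) with $s=r$ gives $W_{ij}\ge a-o(1)$ for all pairs, so the error is at least $a-o(1)$.

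**Example 2:** Monotonicity of $\sigma$ cannot replace (8). Let $n=6$ and $\lambda=0.312$, and consider the circulant matrices
$$\Sigma=\operatorname{circ}(1,\,0.648,\,0.42,\,0.408,\,0.42,\,0.648),\qquad W=0.016\operatorname{circ}(82,21,7,6,7,21).$$
Here $\Sigma\succ0$ and $\lambda_0=0.296<\lambda$. The inverse of $W$ is a positive multiple of $\operatorname{circ}(30,-7,0,-1,0,-7)$. At lags $0,1,2,3$, the entries of $W-\Sigma$ are $\lambda,-\lambda,-0.308,-\lambda$. Hence $S^{\rm opt}=W^{-1}$. Graphical lasso selects lag 3 and rejects lag 2, although $\sigma(2)>\sigma(3)$.

**Example 3:** After rescaling the metric, Matérn kernels on a cube with smoothness $\nu>1/2$, $\nu\ne1$, satisfy Condition 1 with $\alpha=\min(2\nu,2)>1$.

Sample correlation matrices of fixed rank are covered as well. As in Experiment II of Sojoudi (2016), let $\Sigma$ be the normalized Gram matrix of $n$ independent uniform vectors in $[0,1]^N$, now with $N\ge2$ fixed. Then $\mathcal M$ is the nonnegative part of the unit sphere, $d=N-1$, $\alpha=2$, and $\rho(x)$ is proportional to $\|x\|_\infty^{-N}$. Any $\lambda_1\in(1/2,1)$ is allowed. The similarity tends to 1 for $k=o(n^{1+2/(N+1)})$. For each fixed $\lambda\in(1/2,1)$, it tends to the same constant (2), which is less than 1.

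## 4. Case Study on Electrical Circuits

In the resistor-capacitor model used by Sojoudi (2016, Section 5), the steady-state covariance of the nodal voltages is the inverse of the capacitance matrix. That work observed a high similarity between the two methods in simulations. We prove exact equivalence for the steady-state correlation matrix of a ring.

Join consecutive nodes of a cycle by unit elements, and ground each node through an element of value $2\cosh\kappa-2$, where $\kappa>0$. The capacitance matrix is $(2\cosh\kappa-2)I-\Delta$, and the correlation function is
$$\sigma(t)=\frac{\cosh(\kappa(n/2-|t|))}{\cosh(\kappa n/2)}.$$
This is also the periodic first-order autoregressive model.

**Theorem 12** *For the ring circuit, $\mathcal G(S^{\rm opt})=\mathcal G(\Sigma_k)$ for all $n\ge3$, $\kappa>0$ and $\lambda\in(0,1)$.*

**Proof** Use Lemma 4 with $f=\sigma-\lambda$ and $\omega(y)=\cosh(\kappa|y|)$. For even $q$, the addition formula for $\cosh$ gives
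$$(\sigma-q*\sigma)(t)=\Big(1-\sum\omega q\Big)\sigma(t)+\tanh\frac{\kappa n}2\sum_yq(y)\sinh\big(\kappa(|y|-|t|)_+\big).\tag{20}$$
For $q\in\mathcal P$, the right side is nonnegative and belongs to $\mathcal K$. Hence $f-q*f\in\mathcal K$, and the lemma provides $q$, $h$ and $\theta$.

Suppose that $\sum\omega q=m_0$, and let $b$ be the largest lag with $q(b)>0$. By (6) and (20),
$$0<(f-q*h)(b)\le(f-q*f)(b)=(1-m_0)\sigma(b)-\lambda\Big(1-\sum q\Big)\le0.$$
This contradiction shows that $\theta=1$.

Finally, $a\sigma\ge f$, and $a\sigma\ge q*(a\sigma)$ by (20). All iterates defining $h$ therefore stay below $a\sigma$. Thus $h\le\sigma+\lambda$, and Lemma 4 completes the proof. ■

## 5. Conclusions

The agreement between graphical lasso and thresholding does not require an accurate first-order approximation or a gap between correlations. An order-preserving property of the optimality conditions gives exact equivalence for a class of stationary signals, including uniform ring circuits at every value of $\lambda$. For irregularly sampled fields, the same property leads to the limiting similarity, and uniform sampling is necessary and sufficient for agreement along the path. Two cases of the second result remain open: $\lambda\le(1-\min K)/2$, and $\alpha\le1$ with $\tau=\infty$.
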